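\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof for #1.}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Double-Barrier Equilibria under Stochastic Quasi-Hyperbolic Discounting: Existence for Integrable L\'evy Processes and Uniqueness in the Spectrally Positive Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a present-biased firm that pays dividends and must keep its surplus non-negative by costly capital injections. Yan, Wang and Zhu showed that a double-barrier strategy is a Markov-perfect equilibrium when earnings follow a spectrally positive L\'evy process. We prove this for every L\'evy process with finite mean, and we characterize all equilibrium barriers unless the process is driftless compound Poisson. For a spectrally positive process that is not a subordinator, and under strict present bias, we prove that the double-barrier strategy is the only stationary Markov equilibrium. No form is prescribed for the competing equilibria. They need only have the strong Markov property and expected discounted injections of at most linear growth in the initial surplus. With negative jumps uniqueness can fail, and we give an example in which a band equilibrium is strictly better than the barrier equilibrium at every surplus level.
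\end{abstract}

\section{Introduction}

A decision maker whose discounting is not exponential will in general wish to revise her plans as time passes (Strotz (1955)). The leading example is present bias, which is commonly modelled by quasi-hyperbolic discounting (Laibson (1997)). In the continuous-time model of Harris and Laibson (2013), the present lasts for an exponential time, and all later cashflows receive an extra weight $\beta\le1$. Control passes to a new self when the present ends. One then looks for a stationary Markov-perfect equilibrium (MPE) of the game among the selves. Such games can have many Markov equilibria (Krusell and Smith (2003)), so constructing one does not settle what the model predicts.

We consider the dividend problem with compulsory capital injections. Under exponential discounting, double-barrier strategies were shown to be optimal by Bayraktar et al.\ (2013) for spectrally positive L\'evy processes, and by Noba (2021) for processes with two-sided jumps under mild conditions. Mata L\'opez et al.\ (2024) added a given concave payoff at an exponential time. Present-biased dividend problems for diffusions were treated by Zhu et al.\ (2020). For diffusions, and with an equilibrium notion based on infinitesimal deviations, Cao et al.\ (2026) obtain uniqueness among barrier strategies and Chen et al.\ (2026) obtain existence with two regimes. Bodnariu et al.\ (2025) show that time-inconsistent singular control problems can have equilibria that are not of reflecting type.

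The closest work is Yan et al.\ (2024). Their main result, Theorem 3.1, states that if the earnings process is spectrally positive, has finite mean and is not a subordinator, then a double-barrier strategy is an MPE. Its barrier is the smallest root of an equation in scale functions. They suggest the spectrally negative case as an extension, and do not address the existence of other equilibria.

We strengthen this theorem in two ways. First, Theorem \ref{T1} gives a double-barrier MPE for every L\'evy process with finite mean. It also lists all equilibrium barriers, unless the process is driftless compound Poisson. Second, Theorem \ref{T2} shows that in the model of Yan et al.\ (2024), with $\beta<1$, there is no other MPE among the stationary Markov strategies of Definition \ref{Dm}. This class allows bands, impulses, state-dependent rates and voluntary injections, and its payoff functions may be discontinuous. Proposition \ref{Pex} shows that the restrictions on the process in the characterization and in the uniqueness theorem cannot simply be dropped.

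The existence proof uses the pathwise differentiation of Noba (2021) and Mata L\'opez et al.\ (2024), and first-order conditions in the style of Bank and Riedel (2001). Its new ingredient is a representation of the equilibrium condition that is monotone in the barrier along every path. For uniqueness, we compare an arbitrary equilibrium with a barrier strategy that has been translated to the top of its range.

Section \ref{S2} sets up the game. Section \ref{S3} gives the results for general L\'evy processes, and Section \ref{S4} the uniqueness theorem. Section \ref{S5} contains the examples and Section \ref{S6} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{S2}

The cumulative net earnings form a L\'evy process $X$ with $X_0=0$, L\'evy measure $\nu$ and generator $\A$. We use its augmented natural filtration. Throughout, $\E|X_1|<\infty$ and $\mu:=\E X_1$. The discount rate is $\delta>0$, and one unit of capital costs $\phi>1$. The present ends at an independent exponential time $\tau$ with rate $\lambda>0$, and later cashflows carry the weight $\beta\in(0,1]$. We write
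\[
q:=\delta+\lambda,\qquad \rho:=q-\lambda\beta,\qquad k:=\phi-1 .
\]

A strategy $\pi=(R,L)$ consists of cumulative injections and dividends. Both are adapted, non-decreasing and right-continuous, with $R_{0-}=L_{0-}=0$. Integrals against them include both endpoints, and $R^c,L^c$ denote their continuous parts. For an initial surplus $x\ge0$, the surplus and the net cashflow are
\[
U_t:=x+X_t-L_t+R_t,\qquad D_t:=L_t-\phi R_t .
\]
The strategy is \emph{admissible} if $U\ge0$ and $\E\int_0^\infty e^{-qt}dR_t<\infty$. If $U\ge0$, $r>0$ and $\E\int_0^\infty e^{-rt}dR_t<\infty$, integration by parts gives
\begin{equation}\label{ibp}
\E\int_0^\infty e^{-rt}dD_t=x+\frac{\mu}{r}-\E\int_0^\infty e^{-rt}(rU_t\,dt+k\,dR_t),
\end{equation}
and all terms are finite.

\begin{definition}\label{Dm}
A stationary Markov strategy is a family $\tilde\pi=(\pi^x)_{x\ge0}$ of admissible strategies, Borel in $x$ and in the path of $X$, with two properties.
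\begin{itemize}
\item[(a)] $\E\int_0^\infty e^{-\delta t}dR^x_t$ grows at most linearly in $x$.
\item[(b)] For each stopping time $T$, on $\{T<\infty\}$, the increments of $\pi^x$ after $T$ are given by $\pi^{U_T}$ driven by $X_{T+\cdot}-X_T$.
\end{itemize}
\end{definition}

For such a family let $v^r(x):=\E\int_0^\infty e^{-rt}dD^x_t$, and abbreviate $w:=v^\delta$ and $v:=v^q$. If the future selves use $\tilde\pi$ and the current self uses $\pi$, she receives
\[
\PP(x;\pi,\tilde\pi):=\E\Big[\int_0^\tau e^{-\delta t}dD_t+\beta e^{-\delta\tau}w(U_\tau)\Big]
=\E\int_0^\infty e^{-qt}\big(dD_t+\lambda\beta w(U_t)\,dt\big).
\]
By the Markov property, $V(x):=\PP(x;\pi^x,\tilde\pi)=\beta w(x)+(1-\beta)v(x)$. As in Yan et al.\ (2024), we call $\tilde\pi$ an \emph{MPE} if $\PP(x;\pi,\tilde\pi)\le V(x)$ for all $x\ge0$ and all admissible $\pi$.

\section{Equilibrium results}\label{S3}

\subsection{Double-barrier strategies}

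For $b>0$, let $\pi^{0,b}$ be the Skorokhod reflection of $x+X$ in $[0,b]$. It satisfies Definition \ref{Dm}. Indeed, It\^o's formula for a smooth $f$ with $f'=1$ on $(-\infty,0]$ and $f'=0$ on $[b,\infty)$ bounds $\E R_t$ by a multiple of $1+t$. If $X$ has bounded variation we also allow $b=0$, in which case $R$ and $L-x$ are the negative and positive variations of $X$. The payoffs of $\pi^{0,b}$ are written $v_b^r$, $w_b$, $v_b$ and $V_b$.

Let $\overline X_t:=\sup_{s\le t}X_s$ and $Y:=\overline X-X$. Put
\begin{gather*}
\kappa_b:=\inf\{t\ge0:Y_t>b\},\qquad \Lambda^E(b):=\phi\,\E e^{-\delta\kappa_b},\\
T^-:=\inf\{t\ge0:x+X_t<0\},\qquad T_b^+:=\inf\{t\ge0:x+\overline X_t\ge b\}.
\end{gather*}
Let $\zeta:=T^-\wedge T_b^+$. Let $\xi:=\phi$ if $T^-<T_b^+$, and $\xi:=1$ otherwise. The first lemma contains a one-sided version of the derivative formula of Noba (2021).

\begin{lem}\label{Lder}
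The function $v^r_b$ is Lipschitz, with right derivative $h^r_b(x):=\E[\xi e^{-r\zeta}]$. If $b>0$ and $\Lambda^E(b)\ge1$, then $h_b:=h_b^\delta$ is non-increasing on $[0,\infty)$.
\end{lem}

For $0\le\ep\le b$ define
\begin{equation}\label{Lam}
\Lambda_\ep(b):=\E\Big[\phi e^{-q\kappa_{b-\ep}}+\lambda\beta\int_0^{\kappa_{b-\ep}}e^{-qt}h_b(b-\ep-Y_t)\,dt\Big],\qquad \Lambda(b):=\Lambda_0(b).
\end{equation}
Thus $\Lambda(b)$ is the value to the current self of retaining a marginal unit at the barrier. It is the function (2.9) of Mata L\'opez et al.\ (2024) for the terminal payoff $\beta w_b$, which now depends on $b$. Their verification theorem excludes driftless compound Poisson processes and has a smoothness hypothesis. The next lemma needs neither restriction. We write $\mathcal L(\pi):=\E\int_0^\infty e^{-qt}dL_t$.

\begin{lem}\label{Lprice}
Let $b>0$ and let $h_b$ be non-increasing. For $x\ge0$, $\ep\in[0,b)$ and admissible $\pi$,
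\[
\PP(x;\pi,\pi^{0,b})-V_b(x)\le\big(1-\Lambda_\ep(b)\big)\big(\mathcal L(\pi)-\mathcal L(\pi^{0,b})\big)+2\phi\ep .
\]
In particular, $\pi^{0,b}$ is an MPE if $\Lambda(b)\le1\le\Lambda_\ep(b)$ for all $\ep\in(0,b)$.
\end{lem}

\subsection{Markov equilibrium strategies}

\begin{definition}
Let $b^*:=\inf\{b\ge0:\Lambda(b)\le1\}$ and $b^E:=\inf\{b\ge0:\Lambda^E(b)\le1\}$.
\end{definition}

The level $b^E$ is the barrier of the exponential problem. To study $b^*$, let
\[
\tau^*:=\inf\Big\{t\ge\tau:\sup_{\tau\le s\le t}X_s\ge\overline X_\tau\Big\},\qquad
\Xi(t):=\begin{cases}\phi e^{-\delta t},&t<\tau,\\ \beta\phi e^{-\delta t},&\tau\le t<\tau^*,\\ \beta e^{-\delta\tau^*},&t\ge\tau^*.\end{cases}
\]
A retained unit either saves an injection at time $\kappa_b$ or is paid out by a future self at time $\tau^*$. The random function $\Xi$ is non-increasing and does not depend on $b$.

\begin{lem}\label{LLam}
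We have $\Lambda(b)=\E\,\Xi(\kappa_b)$, so $\Lambda$ is non-increasing and right-continuous. If $b>0$ and $\Lambda^E(b)\le1$, then $1-\Lambda(b)\ge\frac\delta q(1-\Lambda^E(b))$. Hence $b^*\le b^E<\infty$.
\end{lem}

These lemmas lead to the first main result.

\begin{thm}\label{T1}
Let $X$ be any L\'evy process with $\E|X_1|<\infty$.
\begin{itemize}
\item[(i)] The strategy $\pi^{0,b^*}$ is an MPE. More generally, $\pi^{0,b}$ is an MPE whenever
\begin{equation}\label{cond}
\Lambda(b)\le1\quad\text{and}\quad\Lambda(b')\ge1\ \text{ for all }b'\in(0,b).
\end{equation}
\item[(ii)] If $X$ is not a driftless compound Poisson process, then \eqref{cond} is also necessary.
\item[(iii)] If $0$ is regular for $(-\infty,0)$, then $b^*$ is the only equilibrium barrier.
\end{itemize}
\end{thm}

\subsection{Impact of present-bias}

Yan et al.\ (2024) observed the following monotonicity numerically in two examples.

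\begin{prop}\label{Pmon}
For every L\'evy process with finite mean, $b^*$ is non-decreasing in $\beta$ and in $\phi$, and non-increasing in $\lambda$.
\end{prop}

\section{Uniqueness of the equilibrium}\label{S4}

In this section $\beta<1$, and $X$ has no negative jumps and is not a subordinator. Let $\psi(\theta):=\log\E e^{-\theta X_1}$. For $r\ge0$, the scale function $W_r$ vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi-r)$. Put
\[
W:=W_0,\qquad Z_r(x):=1+r\int_0^xW_r(y)\,dy,\qquad \overline Z_r(x):=\int_0^xZ_r(y)\,dy .
\]
We recall from Kuznetsov et al.\ (2012) that $W_r$ is strictly increasing and locally absolutely continuous on $[0,\infty)$, and that $W_r=W+rW*W_r$. If $X$ has unbounded variation then $W(0)=0$. Otherwise $X$ has a drift $-c<0$, and $W(0)=1/c$. By Bayraktar et al.\ (2013), for $r,b>0$ and $x\ge0$,
\begin{equation}\label{scale}
v^r_b(x)=\frac\mu r-\overline Z_r(b-x)+\frac{\gamma_r(b)}{r}Z_r(b-x),\qquad \gamma_r(b):=\frac{Z_r(b)-\phi}{W_r(b)} .
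\end{equation}
In particular $rv_b^r(b)=\mu+\gamma_r(b)$. Let $b_r$ be the root of $Z_r=\phi$, and note that $b_q<b_\delta=b^E$.

\begin{lem}\label{Lver}
The function $\gamma_r$ is strictly increasing. A strategy with $U\ge0$ and $\E\int_0^\infty e^{-rt}dR_t<\infty$ satisfies $\E\int_0^\infty e^{-rt}dD_t\le v_b^r(x)$ in each of the following cases:
\begin{itemize}
\item[(a)] $b=b_r$;
\item[(b)] $0<b\le b_r$ and $U\le b$;
\item[(c)] $b\ge b_r$ and $\one_{\{U<b\}}dL=0$.
\end{itemize}
In case (c), equality forces $\one_{\{U>0\}}dR=0$.
\end{lem}

Hence $\Gamma:=\beta\gamma_\delta+(1-\beta)\gamma_q$ has exactly one root $\hat b$, and $b_q<\hat b<b_\delta$.

Now fix an arbitrary MPE, with payoffs $w,v,V$. Define $C(x):=x-V(x)$ and
\begin{gather}
H:=qV-\lambda\beta w=\beta\delta w+(1-\beta)qv=\delta V+\lambda(1-\beta)v,\label{H}\\
a:=\sup\Big\{x:\sup_{[0,x]}H<\mu\Big\},\qquad \bar b:=\sup\{x:H(x)\le\mu\}.\nonumber
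\end{gather}
We first locate the dividends between $a$ and $\bar b$.

\begin{lem}\label{Lrange}
We have $b_q\le a\le\bar b<\infty$. From every initial surplus, the MPE satisfies $U\le\bar b$ and $\one_{\{U<a\}}dL=0$.
\end{lem}

Combining this with Lemma \ref{Lver} shows that any other equilibrium would hold more cash and have a larger value at the top of its range.

\begin{lem}\label{Lalt}
Either the MPE is $\pi^{0,\hat b}$, or
\begin{equation}\label{alt}
\bar b>\hat b\quad\text{and}\quad V(\bar b)>V_{\hat b}(\hat b).
\end{equation}
\end{lem}

The function $C$ is continuous and non-increasing, and lump dividends can cross only intervals on which it is constant. Put $z(x):=\min\{y\ge0:C(y)=C(x)\}$. The next lemma controls $H$ on these intervals, and a maximum principle then excludes \eqref{alt}.

\begin{lem}\label{Lflat}
If $z(x)<x$, then $H\ge\mu$ at the point $z(x)$ and almost everywhere on $[z(x),x]$.
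\end{lem}

\begin{lem}\label{Ltop}
No MPE satisfies \eqref{alt}.
\end{lem}

By Lemmas \ref{Lalt} and \ref{Ltop}, every MPE equals $\pi^{0,\hat b}$. Since $\pi^{0,b^*}$ is an MPE by Theorem \ref{T1}, we have $b^*=\hat b$. This gives the second main result.

\begin{thm}\label{T2}
Let $\beta<1$. Suppose that $X$ has finite mean, has no negative jumps and is not a subordinator. Then every MPE in the class of Definition \ref{Dm} coincides with $\pi^{0,b^*}$, almost surely from every initial surplus. The barrier $b^*$ lies in $(b_{\delta+\lambda},b^E)$ and is the unique root of
\[
\beta\,\frac{Z_\delta(b)-\phi}{W_\delta(b)}+(1-\beta)\,\frac{Z_{\delta+\lambda}(b)-\phi}{W_{\delta+\lambda}(b)}=0 .
\]
\end{thm}

In particular, $b^*$ is the barrier constructed by Yan et al.\ (2024).

\section{The Compound Poisson Case}\label{S5}

Let $X_t=ct+X^+_t-X^-_t$ with $c\ge0$. Here $X^+$ and $X^-$ are independent compound Poisson processes with positive integrable jumps, and with rates $\eta_+\ge0$ and $\eta>0$. The jumps of $X^+$ have a continuous distribution. Assume that
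\begin{equation}\label{par}
0<\rho-k\eta<\frac{\lambda\beta(k\eta-\delta)}{\delta+\eta+\eta_+}.
\end{equation}
For $\beta<1$ this holds whenever $k\eta$ is slightly below $\rho$. One instance is $\delta=0.05$, $\lambda=1$, $\beta=0.9$, $\phi=1.2$, $\eta=0.7$ and $\eta_+=1$.

The \emph{band strategy} at level $y>0$ pays any surplus in $[y,\infty)$ down to $y$, pays any surplus in $[0,y)$ down to $0$, and injects only to cover deficits.

\begin{prop}\label{Pex}
In this model, under \eqref{par}, we have $b^*=0$ and the following hold.
\begin{itemize}
\item[(i)] For some $y>0$ the band strategy is an MPE. If $\eta_+>0$ and the jumps of $X^+$ are unbounded, its value exceeds that of $\pi^{0,b^*}$ by a positive constant.
\item[(ii)] If $c=0$ and all jumps have absolute size at least $b_0>0$, then $\pi^{0,b}$ is an MPE for every $b\in(0,b_0)$, although \eqref{cond} fails.
\end{itemize}
\end{prop}

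Taking $\eta_+=0$ in (i) shows that uniqueness already fails in the Cram\'er--Lundberg model. The band is sustained by an upward jump of $w$ at $y$, as are the step-function equilibria of Krusell and Smith (2003).

\section{Conclusion}\label{S6}

A double-barrier equilibrium exists for every L\'evy process with finite mean, and the barrier $b^*$ does not rise as present bias grows. In the spectrally positive model with $\beta<1$, it is the only stationary Markov equilibrium, so the early payout found by Yan et al.\ (2024) does not depend on a choice among such equilibria. With negative jumps that choice can matter. We have not classified the non-barrier equilibria in that case, and we have not considered history-dependent equilibria or optional bailouts.

\section{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\pf{Lemma \ref{Lder}}
For $x\ge b$ both sides equal $1$. Let $x<b$, and compare the paths started at $x$ and at $x+\ep$. Their processes $L$ differ by at most $\ep$, and so do their processes $R$ (Kruk et al.\ (2007)). This gives the Lipschitz property and bounds the pathwise difference quotients.

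As $\ep\downarrow0$, the passage times from $x+\ep$ satisfy $T^-(\ep)\downarrow T^-$ and $T_b^+(\ep)\uparrow T_b^+$. By quasi-left-continuity, $x+X_{T_b^+}\ge b$ on $\{T_b^+<\infty\}$. Hence $T^-\ne T_b^+$ unless both are infinite.

If $T^-<T_b^+$ and $\ep$ is small, the lower path receives an extra injection $\ep$ during $[T^-,T^-(\ep)]$, and the paths then coincide. If $T_b^+<T^-$, the upper path pays an extra dividend $\ep$ during $[T_b^+(\ep),T_b^+]$, and the paths then coincide. If both times are infinite, no control acts before $T_b^+(\ep)\to\infty$. Dominated convergence gives the derivative.

Let $\sigma$ be the first passage time below $0$ of $x+X-(x+\overline X-b)^+$. Put $\varphi(x):=\E e^{-\delta\sigma}$ and $\chi(x):=\E[e^{-\delta T_b^+};T_b^+\le T^-]$. Pathwise comparison shows that $\varphi$ is non-increasing and $\chi$ is non-decreasing. Since $\phi\varphi(b)=\Lambda^E(b)$, the strong Markov property at $T_b^+$ gives
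\begin{equation}\label{hdec}
h_b=\phi\varphi+(1-\Lambda^E(b))\chi .
\end{equation}
The last assertion follows.\qed

\pf{Lemma \ref{Lprice}}
Let $(U,R,L)$ belong to $\pi^{0,b}$ and $(U',R',L')$ to $\pi$. Put $Q:=U'-U$, with $Q_{0-}=0$. Extend $w_b$ to $(-\infty,0)$ with slope $h_b:=\phi$. By concavity,
\begin{equation}\label{conc}
w_b(U'_s)-w_b(U_s)\le h_b(U_s-\ep)Q_s+\phi\ep .
\end{equation}
The function $f(y):=q\phi-\lambda\beta h_b(y-\ep)$ is non-decreasing, with values in $[0,q\phi]$. Define
\[
\sigma_t:=\inf\{s\ge t:U_s<\ep\text{ or }R_s>R_{t-}\},\qquad P_t:=\phi e^{-qt}-\int_t^{\sigma_t}e^{-qs}f(U_s)\,ds,
\]
and $I_s:=\{t\in[0,s]:U\ge\ep\text{ on }[t,s],\ R_s=R_{t-}\}$.

The set $[0,s]\setminus I_s$ is empty, or has the form $[0,l]$ or $[0,l)$. Because $R$ grows only when $U=0$, we have $U_l\le\ep$ in the second case and $U_{l-}\le\ep$ in the third. As $U'\ge0$, the signed measure $dQ$ gives this set mass at least $-\ep$. Thus $dQ(I_s)\le Q_s+\ep$, and Fubini's theorem yields
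\begin{align}
\int_0^\infty P_t\,dQ_t&=\int_0^\infty e^{-qs}\big(q\phi Q_s-f(U_s)\,dQ(I_s)\big)ds\nonumber\\
&\ge\lambda\beta\int_0^\infty e^{-qs}h_b(U_s-\ep)Q_s\,ds-\phi\ep .\label{fub}
\end{align}

Let $p(y)$ be the mean of $P_0$ for the initial surplus $y\in[0,b]$. Before $\sigma_0$ the surplus is $y+X-(y+\overline X-b)^+$, and $\sigma_0$ is the first passage time of this process below $\ep$. Both are non-decreasing in $y$. Hence $\Lambda_\ep(b)=p(b)\le p(y)\le\phi$.

By the strong Markov property, the optional projection of $e^{qt}P_t$ equals $\phi$ if $\Delta R_t>0$ and $p(U_t)$ otherwise. It therefore lies in $[\Lambda_\ep(b),\phi]$, and it equals $\Lambda_\ep(b)$ for $dL$-almost every $t$. For $dR$-almost every $t$ we have $\sigma_t=t$, so $P_t=\phi e^{-qt}$. Consequently
\[
\E\int_0^\infty P_t\,dQ_t\le\phi\,\E\int_0^\infty e^{-qt}d(R'-R)_t-\Lambda_\ep(b)\big(\mathcal L(\pi)-\mathcal L(\pi^{0,b})\big).
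\]
Together with \eqref{conc} and \eqref{fub}, this is the stated inequality. For the last assertion, take $\ep=0$ if $\mathcal L(\pi)\le\mathcal L(\pi^{0,b})$, and let $\ep\downarrow0$ otherwise.\qed

\pf{Lemma \ref{LLam}}
By \eqref{Lam},
\[
\Lambda(b)=\E[\phi e^{-\delta\kappa_b};\kappa_b<\tau]+\beta\,\E[e^{-\delta\tau}h_b(b-Y_\tau);\tau<\kappa_b].
\]
Restart $X$ at time $\tau<\kappa_b$ from the level $b-Y_\tau$. The upper passage time is $\tau^*$. The lower one comes first exactly when $\kappa_b<\tau^*$, and it then equals $\kappa_b$. So $\Lambda(b)=\E\,\Xi(\kappa_b)$. The map $b\mapsto\kappa_b$ is non-decreasing and right-continuous, and $\Xi$ is non-increasing and right-continuous. This proves the first assertion.

If $\Lambda^E(b)\le1$, then \eqref{hdec} gives $\beta h_b\le\phi\varphi+1-\Lambda^E(b)$. By the Markov property, \eqref{Lam} with $\ep=0$ and with $\phi\varphi$ in place of $\beta h_b$ equals $\Lambda^E(b)$. Hence $\Lambda(b)\le\Lambda^E(b)+\frac\lambda q(1-\Lambda^E(b))$. Finally, $\Lambda^E(b)\downarrow0$ as $b\to\infty$.\qed

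\pf{Theorem \ref{T1}}
(i) By Lemma \ref{LLam}, $b^*$ satisfies \eqref{cond}. Let $b>0$ satisfy \eqref{cond}. For $0<b'<b$, Lemma \ref{LLam} gives $\Lambda^E(b')\ge1$, so $h_{b'}$ is non-increasing. As $b'\uparrow b$ we have $T^+_{b'}\uparrow T_b^+$, and so $h_{b'}\to h_b$ pointwise. Thus $h_b$ is non-increasing, and $h_b\ge1$. The strong Markov property at $T^+_{b'}$ now gives $h_b\ge h_{b'}$. Therefore $\Lambda_\ep(b)\ge\Lambda(b-\ep)\ge1$ for $\ep\in(0,b)$, and Lemma \ref{Lprice} applies.

Now let $b=0$ and $\Lambda(0)\le1$. Then $\kappa_0>0$ with positive probability, and hence almost surely. So $X$ is a subordinator minus a compound Poisson process of rate $\eta:=\nu(-\infty,0)<\infty$, and $\pi^{0,0}$ is defined. Here $\Lambda(0)=(\phi\eta+\lambda\beta)/(q+\eta)$, so $\Lambda(0)\le1$ means $k\eta\le\rho$.

Put $n(u):=\int_{(-\infty,0)}(|y|-u)^+\nu(dy)$. Every admissible strategy has $\Delta R_t\ge(-\Delta X_t-U_{t-})^+$. By \eqref{ibp} and the compensation formula,
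\begin{equation}\label{point}
\PP(x;\pi,\tilde\pi)\le x+\frac\mu q+\E\int_0^\infty e^{-qt}\big(\lambda\beta w(U_t)-qU_t-kn(U_t)\big)dt,
\end{equation}
with equality if $R$ only covers the deficits caused by jumps. For $\tilde\pi=\pi^{0,0}$ the bracket is a constant minus $G(U_t)$, where
\[
G(u):=\rho u-k\big(n(0)-n(u)\big)\ge(\rho-k\eta)u\ge0=G(0).
\]
Hence $\pi^{0,0}$ is an MPE.

(ii) Let $\pi^{0,b}$ be an MPE, and let $(R,L)$ be its controls from the initial surplus $b$. From $b+\ep$, the strategy $((R-\ep)^+,L)$ has surplus $U+(\ep-R)^+$. Its payoff is at most $V_b(b)+\ep$, so
\[
\phi\,\E\int_0^\infty e^{-qt}d(R_t\wedge\ep)+\lambda\beta\,\E\int_0^\infty e^{-qt}\big[w_b(U_t+(\ep-R_t)^+)-w_b(U_t)\big]dt\le\ep .
\]
Dividing by $\ep$ and letting $\ep\downarrow0$ gives $\Lambda(b)\le1$.

Next let $0<b'<b-\ep$. Starting from $b$, modify $(R,L)$ by paying $\ep$ at time $0$ and injecting $\ep$ at time $\kappa_{b-\ep}$. This is not profitable, so
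\[
1\le\frac1\ep\int_0^\ep\E\Big[\phi e^{-q\kappa_{b-\ep}}+\lambda\beta\int_0^{\kappa_{b-\ep}}e^{-qt}h_b(b-u-Y_t)\,dt\Big]du .
\]
Define $\tau^*_u$ and $\Xi_u$ like $\tau^*$ and $\Xi$, with the level $\overline X_\tau+u$. As in Lemma \ref{LLam}, the expectation equals $\E\,\Xi_u(\kappa)$. Here $\kappa=\kappa_{b-\ep}$ if $\kappa_{b-\ep}<\tau$. Otherwise $\kappa$ is the first passage time after $\tau$ below $\overline X_\tau-(b-u)$. In both cases $\kappa\ge\kappa_{b'}$, so the expectation is at most $\E\,\Xi_u(\kappa_{b'})$.

We claim that $\tau^*_u\downarrow\tau^*$ almost surely as $u\downarrow0$. Since $X$ is not driftless compound Poisson, $0$ is regular for one of the open half-lines. If it is regular for $(0,\infty)$, use the strong Markov property at $\tau^*$. If it is regular for $(-\infty,0)$, the running infimum spends no time at any fixed level. Then $Y_\tau$, which has the law of $-\inf_{s\le\tau}X_s$, has no atoms. It is independent of $X_{\tau+\cdot}-X_\tau$, whose passage times are discontinuous at only countably many levels. This proves the claim.

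Finally, $Y_{\tau^*}=0$ and $Y_{\kappa_{b'}}\ge b'$, so these two times differ unless both are infinite. Thus $\Xi_u(\kappa_{b'})\to\Xi(\kappa_{b'})$, and $\Lambda(b')\ge1$.

(iii) Let $0<b_1<b_2$ and $l:=(b_2-b_1)/3$. By regularity there is $\ep>0$ such that, with positive probability, $X$ goes below $-\ep$ before leaving $[-l,l]$. With positive probability this happens more than $b_1/\ep$ times in a row. On that event $Y$ passes $b_1$ with an overshoot of at most $2l$, so $\kappa_{b_1}<\kappa_{b_2}$. As $\Xi$ is strictly decreasing on $[0,\tau)$, we get $\Lambda(b_1)>\Lambda(b_2)$. Hence only $b^*$ satisfies \eqref{cond}, and (ii) applies.\qed

\pf{Proposition \ref{Pmon}}
The function $\Xi$ is non-decreasing in $\beta$ and in $\phi$, which proves the first two claims. Let $\lambda_1<\lambda_2$ and $b>0$. Let $p_i$ be the function $p$ from the proof for Lemma \ref{Lprice}, with $\ep=0$ and $\lambda=\lambda_i$. It suffices to show that $p_2(b)>1$ implies $p_1(b)>1$. If $p_2(b)>1$, stopping at $\zeta$ gives
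\[
p_2\ge\E\big[\big(\beta(1-e^{-\lambda_2\zeta})+e^{-\lambda_2\zeta}\big)\xi e^{-\delta\zeta}\big]\ge\beta h_b .
\]
The resolvent identity then yields
\[
p_1-p_2=(\lambda_2-\lambda_1)\,\E\int_0^{\sigma_0}e^{-(\delta+\lambda_1)t}(p_2-\beta h_b)(U_t)\,dt\ge0 ,
\]
as required.\qed

\medskip\noindent\textbf{Two formulae for Section \ref{S4}.}
Let $f$ be smooth, with $f'$ and $f''$ bounded on $[0,\infty)$. It\^o's formula gives
\begin{equation}\label{ito}
f(U_t)=f(x)+\int_0^t\A f(U_s)\,ds-\int_0^tf'\circ dL+\int_0^tf'\circ dR+M_t,
\end{equation}
where $M$ is a martingale. Here $f'\circ dL$ is $f'(U)dL^c$ plus, for each lump, the integral of $f'$ over the interval crossed. The term $f'\circ dR$ is defined in the same way. At a jump time, $X$ moves first, then $R$, then $L$.

If $g$ is smooth and vanishes on a right half-line, comparison of Laplace transforms gives
\begin{equation}\label{green}
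(\A-r)\int_0^\infty W_r(u)g(\cdot+u)\,du=g,\qquad r\ge0 .
\end{equation}
Fix a smooth probability density $\varrho$ with compact support in $(0,1)$. The right and left mollifications of a function $f$ are $\int f(\cdot+\ep u)\varrho(u)du$ and $\int f(\cdot-\ep u)\varrho(u)du$.

\pf{Lemma \ref{Lver}}
Extend $f:=v_b^r$ to $\mathbb R$ by \eqref{scale}. For $0<x<b$, Lemma \ref{Lder} gives
\[
f'(x)=Z_r(b-x)-\gamma_r(b)W_r(b-x)<\phi ,
\]
which says that $\gamma_r(b-x)<\gamma_r(b)$. Moreover, $f'$ is continuous at $0$ with $f'(0)=\phi$, and $f'=1$ on $(b,\infty)$. If $b\le b_r$, then $f'\ge1$ everywhere. By \eqref{green}, in the sense of distributions,
\begin{equation}\label{genf}
(\A-r)f(x)=-\big(\gamma_r(b)+r(x-b)\big)\one_{\{x>b\}} .
\end{equation}

Let $f_\ep$ be the right mollification in cases (a) and (c), and the left one in case (b). Then $(\A-r)f_\ep(U)\le0$, and $f_\ep'\ge1$ wherever dividends are paid. Also $f'_\ep\le\phi+o(1)$ on $[0,\infty)$. Apply \eqref{ito} to $e^{-rt}f_\ep(U_t)$, and let $t\to\infty$ and then $\ep\downarrow0$. This proves the inequality.

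In case (c), $\phi-f_\ep'$ is bounded away from $0$ on each $[y,\infty)$ with $y>0$, uniformly in $\ep$. Hence any injection at a positive level makes the inequality strict.\qed

\medskip\noindent\textbf{Properties of an arbitrary MPE.}
We work under the assumptions of Section \ref{S4}.

\smallskip\noindent(P1) The current self may begin with a lump, so $x-y\le V(x)-V(y)\le\phi(x-y)$ for $y<x$. Thus $C$ is non-increasing and $k$-Lipschitz. It is bounded by \eqref{ibp}. The functions $w$ and $v$ are Borel and grow at most linearly.

\smallskip\noindent(P2) Let $r\in\{\delta,q\}$. Under the MPE, the optional process $e^{-rt}v^r(U_t)+\int_0^te^{-rs}dD_s$ agrees at each stopping time with the conditional mean of $\int_0^\infty e^{-rs}dD_s$. By the section theorem it is a right-continuous martingale. Hence so is $v^r(U_t)+D_t-\int_0^trv^r(U_s)ds$. It follows that $H(U)$ is right-continuous, and that
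\begin{equation}\label{mart}
V(U_t)+D_t-\int_0^tH(U_s)\,ds\qquad\text{and}\qquad C(U_t)+kR_t+\int_0^t(H(U_s)-\mu)\,ds
\end{equation}
are martingales, with means $V(x)$ and $C(x)$. Their sum is $x+X_t-\mu t$.

\smallskip\noindent(P3) Any admissible strategy can be continued by the MPE from a stopping time $T$. Hence
\begin{equation}\label{dpp}
V(x)\ge\E\Big[\int_0^Te^{-qt}\big(dD_t+\lambda\beta w(U_t)dt\big)+e^{-qT}V(U_T)\Big],
\end{equation}
with equality for the MPE itself. For reflection at fixed barriers, the Markov property and \eqref{dpp} make the first process in \eqref{mart} a supermartingale and the second a submartingale.

Use this from $x+\ep u$, with $u\in\operatorname{supp}\varrho$, and apply no control until time $t$ or until $X$ passes below $-\frac\ep2\min\operatorname{supp}\varrho$. Average over $u$, divide by $t$ and let $t\downarrow0$. For the right mollifications $V^\ep$ and $H^\ep$ we obtain
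\begin{equation}\label{super}
\A V^\ep\le H^\ep\quad\text{on }[0,\infty).
\end{equation}

\smallskip\noindent(P4) Under the MPE, $dL$ and $dR$ are mutually singular. Otherwise, cancelling their common part would preserve $U$ and raise the payoff. At a stopping time $T$, put $\widehat U_T:=U_{T-}+\Delta X_T\ge0$. By (P1), $V(\widehat U_T)\ge\Delta D_T+V(U_T)$. Applying \eqref{dpp} with the lump at $T$ omitted shows that equality holds almost surely. Equivalently,
\begin{equation}\label{lump}
C(\widehat U_T)=C(U_T)+k\Delta R_T .
\end{equation}
So lump dividends cross only intervals on which $C$ is constant, and lump injections cross only intervals on which $C$ has slope $-k$. In particular, a surplus started at or above $x$ first enters $[0,x]$, if it ever does, at a point of $[z(x),x]$.

\smallskip\noindent(P5) Fix $\theta>0$ with $\psi(\theta)>0$. For any admissible strategy and bounded stopping time $S$, \eqref{ito} gives
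\begin{equation}\label{occ1}
\psi(\theta)\,\E\int_0^Se^{-\theta U_t}dt\le\E e^{-\theta U_S}-e^{-\theta x}+\theta\,\E R_S .
\end{equation}
Moreover, for every Lebesgue-null Borel set $N$,
\begin{equation}\label{occ2}
\one_N(U_t)\,dt\le W(0)\,dR^c_t .
\end{equation}
To prove \eqref{occ2}, first let $N$ be compact. Take smooth $g_n$, supported in a fixed compact set, with $\one_N\le g_n\le1$ and $\int g_n\to0$. Put $F_n:=\int_0^\infty W(u)g_n(\cdot+u)du$. Then $\A F_n=g_n$ by \eqref{green}. Uniformly on $[0,\infty)$ we have $F_n\to0$ and
\[
0\le-F_n'=W(0)g_n+\int_0^\infty W'(u)g_n(\cdot+u)\,du\le W(0)+o(1).
\]
Apply \eqref{ito} to $F_n$. The dividend term is non-negative, and the contribution of lump injections tends to $0$ by dominated convergence. Hence $W(0)R^c_t-\int_0^t\one_N(U_s)ds$ is a submartingale. By inner regularity this extends to all null Borel sets. A continuous submartingale of finite variation is non-decreasing, which gives \eqref{occ2}.

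\pf{Lemma \ref{Lrange}}
By Lemma \ref{Lver}(a), $H\le\beta\delta w_{b_\delta}+(1-\beta)qv_{b_q}$. The right side is increasing and is less than $\mu$ at $b_q$. So $a\ge b_q$, and clearly $a\le\bar b$. By (P1) and \eqref{ibp},
\[
H(x)\ge q(V(0)+x)-\lambda\beta(x+\mu/\delta)\to\infty\quad\text{as }x\to\infty,
\]
so $\bar b<\infty$.

Start from $x>\bar b$, and let $T:=\inf\{t:U_t\le\bar b\}$. Before $T$ we have $H(U)>\mu$. Since $C$ is bounded, \eqref{mart} shows that $\E R_T$ and $\E\int_0^T(H(U_t)-\mu)dt$ are finite. As $H-\mu\ge1$ outside a bounded set, \eqref{occ1} then gives $\E T<\infty$. Therefore
\[
C(x)\ge C(\bar b)+\E\int_0^T(H(U_t)-\mu)\,dt .
\]
But $C(x)\le C(\bar b)$, so $T=0$. Thus $\pi^x$ begins with a lump for every $x>\bar b$. By Definition \ref{Dm}(b) and right-continuity, $U\le\bar b$ at all times.

Let $x_2<a$, so that $H\le\mu-\ep_0$ on $[0,x_2]$ for some $\ep_0>0$. For $0\le y<x\le x_2$, run $\pi^{0,x_2}$ from $x$ until the time $T$ at which it hits $y$. By Pistorius (2004), $\E e^{-rT}=Z_r(x_2-x)/Z_r(x_2-y)$. Differentiating at $r=0$ and using (P3), we get
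\[
C(y)-C(x)\ge\ep_0\,\E T=\ep_0\int_{x_2-x}^{x_2-y}W(u)\,du .
\]
So $C$ is strictly decreasing on $[0,a]$, and by (P4) no lump dividend ends below $a$. Also, for each $x_1<a$ there is $\ep_1>0$ such that $(V^\ep)'\ge1+\ep_1$ on $[0,x_1]$ for all small $\ep$.

Apply \eqref{ito} to $V^\ep$ under the MPE, use \eqref{super} and (P1), and subtract the first martingale in \eqref{mart}. As $\ep\downarrow0$, $V^\ep\to V$ uniformly, and $H^\ep\to H$ boundedly on $[0,\bar b]$ outside a null set $N$. Hence there is a constant $K$ such that, for $t_1<t_2$,
\[
\ep_1\,\E\Big[\int_{t_1}^{t_2}\one_{\{U_t\le x_1\}}dL^c_t\,\Big|\,\mathcal F_{t_1}\Big]\le K\,\E\Big[\int_{t_1}^{t_2}\one_N(U_t)\,dt\,\Big|\,\mathcal F_{t_1}\Big].
\]
As in (P5), this is an inequality between random measures. With \eqref{occ2} it gives $\ep_1\one_{\{U\le x_1\}}dL^c\le KW(0)\,dR^c$. Since $dL$ and $dR$ are mutually singular, the left side vanishes.\qed

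\pf{Lemma \ref{Lalt}}
Lemmas \ref{Lrange} and \ref{Lver}(c) give $v\le v_a$. By the definition of $a$, there are $y_n\to a$ with $\limsup H(y_n)\ge\mu$. So \eqref{H} and $\Gamma(\hat b)=0$ yield
\begin{equation}\label{ata}
\delta V(a)+\lambda(1-\beta)v_a(a)\ge\mu=\delta V_{\hat b}(\hat b)+\lambda(1-\beta)v_{\hat b}(\hat b).
\end{equation}

Suppose that $a<\hat b$. Then $v_a(a)<v_{\hat b}(\hat b)$, because $\gamma_q$ is strictly increasing. By \eqref{ata}, $V(\bar b)\ge V(a)>V_{\hat b}(\hat b)$. If $\bar b\le\hat b$, Lemma \ref{Lver}(b) would give $w\le w_{\hat b}$, and then $V(a)\le\beta w_{\hat b}(a)+(1-\beta)v_a(a)<V_{\hat b}(\hat b)$. This is a contradiction, so \eqref{alt} holds.

Suppose that $a\ge\hat b$. Then $v\le v_{\hat b}$ by Lemma \ref{Lver}(c), so $\beta(w-w_{\hat b})\ge V-V_{\hat b}$. The current self can deviate to $\pi^{0,\hat b}$. With $U$ denoting the resulting surplus,
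\[
V(x)-V_{\hat b}(x)\ge\lambda\beta\,\E\int_0^\infty e^{-qt}(w-w_{\hat b})(U_t)\,dt\ge\frac\lambda q\min_{[0,\hat b]}(V-V_{\hat b}).
\]
As $\lambda<q$, it follows that $V\ge V_{\hat b}$. If $\bar b>\hat b$, we obtain \eqref{alt}.

Otherwise $a=\bar b=\hat b$. Then $w\le w_{\hat b}$ as well, so $V\ge V_{\hat b}$ forces $v=v_{\hat b}$. By Lemma \ref{Lver}(c), capital is injected only at $0$. Together with Lemma \ref{Lrange}, this says that the MPE solves the Skorokhod problem on $[0,\hat b]$. That problem has a unique solution.\qed

\pf{Lemma \ref{Lflat}}
Write $z:=z(x)$. On $[z,x)$ the function
\[
J(y):=\int_0^\infty\big(C(z)-C(y+u)\big)\nu(du)
\]
is finite, continuous, non-negative and non-decreasing. On $(z,x)$ we have $\A V=\mu+J$. By \eqref{super},
\begin{equation}\label{ae}
H\ge\mu+J\ge\mu+J(z)\quad\text{almost everywhere on }(z,x).
\end{equation}

Suppose that $H(z)<\mu$. Choose $\ep_0>0$ so small that
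\[
H(z)\le l:=\mu+J(z)-\ep_0\qquad\text{and}\qquad4\theta\ep_0\le k\psi(\theta)e^{-\theta x}.
\]
Choose $z_1\in(z,x)$ with $J(z_1)\le J(z)+\ep_0$. Start the MPE from $y\in(z,z_1)$, and let
\[
S:=1\wedge\inf\{t:H(U_t)\le l\text{ or }U_t\ge z_1\}.
\]
By (P4), $z<U<z_1$ on $[0,S)$, and $U_S,\widehat U_S\ge z$. From \eqref{mart}, \eqref{lump} and the compensation formula,
\begin{align*}
k\,\E R_{S-}&=\E[C(z)-C(\widehat U_S)]+\E\int_0^S(\mu-H(U_t))\,dt\\
&\le\E\int_0^S(J+\mu-H)(U_t)\,dt\le2\ep_0\,\E S .
\end{align*}
Inequality \eqref{occ1}, with the lump at $S$ omitted, gives $\psi(\theta)e^{-\theta x}\E S\le\theta(y-z)+\theta\,\E R_{S-}$. By the choice of $\ep_0$, both $\E S$ and $\E R_{S-}$ tend to $0$ as $y\downarrow z$. Since $\widehat U_S\ge z$ and $\E\widehat U_S\le y+\mu\E S+\E R_{S-}$, we have $\widehat U_S\to z$ in probability.

On $\{\widehat U_S<z_1,\ S<1\}$, (P4) excludes an injection at $S$. On this event, therefore, $z\le U_S\le\widehat U_S$, and $H(U_S)\le l$ by right-continuity. Put $B:=w-v$, so that $H=\rho V-\lambda\beta(1-\beta)B$. By (P2) and $U\le\bar b$, we have $B(y)=\E B(U_S)+O(\E S)$. As $V$ is continuous,
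\[
H(y)=\E H(U_S)+o(1)\le l+o(1)\quad\text{as }y\downarrow z .
\]
This contradicts \eqref{ae}.\qed

\pf{Lemma \ref{Ltop}}
Assume \eqref{alt}. Choose $b\in(\hat b,\bar b\wedge b_\delta)$ with $V_b(b)<V(\bar b)$, and put $s:=\bar b-b$. Let $\tilde w:=w_b(\cdot-s)$, $\tilde v:=v_b(\cdot-s)$ and $\tilde V:=V_b(\cdot-s)$. These are the payoffs of reflection in $[s,\bar b]$. The function $\tilde H:=\beta\delta\tilde w+(1-\beta)q\tilde v$ is increasing on $[s,\bar b]$, with $\tilde H(\bar b)=\mu+\Gamma(b)$ and $\Gamma(b)>0$. Set
\[
g:=V-\tilde V,\qquad\omega:=w-\tilde w,\qquad\bar g:=g(\bar b)>0,\qquad\bar\omega:=\frac{q\bar g+\Gamma(b)}{\lambda\beta}>\bar g .
\]
Since $\lambda\beta\omega=qg+\tilde H-H$, on $[s,\bar b]$ we have
\begin{equation}\label{imp}
H(y)\ge\mu\quad\Longrightarrow\quad\omega(y)\le\bar\omega-\frac q{\lambda\beta}\big(\bar g-g(y)\big).
\end{equation}
By the same identity and the definition of $\bar b$, there are $y_n\le\bar b$ with $y_n\to\bar b$ and $\liminf\omega(y_n)\ge\bar\omega$.

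\smallskip\noindent\emph{Step 1: a bound at first passage.}
For $x\in[s,\bar b)$ let
\[
\omega^*(x):=\sup_{z(x)\le y\le x}\{w(y)+x-y\}-\tilde w(x).
\]
We claim that
\begin{equation}\label{pass}
\omega^*(x)\ge\bar\omega\qquad\text{and}\qquad\omega\le\omega^*(x)\ \text{ on }[x,\bar b].
\end{equation}
Start the MPE from $y\in[x,\bar b]$, and let $T:=\inf\{t:U_t\le x\}$. Consider the strategy that follows the MPE until $T$, cuts any lump at $T$ so that it ends at $x$, and then reflects in $[s,\bar b]$. Its surplus stays in $[s,\bar b]$. Lemma \ref{Lver}(b), translated by $s$, gives
\[
\tilde w(y)\ge\E\Big[\int_0^Te^{-\delta t}dD_t+e^{-\delta T}\big(\tilde w(x)-x+U_T\big)\Big].
\]
On the other hand, $w(y)=\E[\int_0^Te^{-\delta t}dD_t+e^{-\delta T}w(U_T)]$, and $U_T\in[z(x),x]$ by (P4). Hence $\omega(y)\le\omega^*(x)\,\E e^{-\delta T}$. Taking $y=y_n$ gives $\omega^*(x)\ge\bar\omega>0$, and \eqref{pass} follows.

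\smallskip\noindent\emph{Step 2: the minimum of $g$.}
As $u\downarrow0$, we have $W_r(u)/W(u)\to1$ and $Z_r(u)-1=o(W(u))$. By \eqref{scale},
\[
\tilde V'(\bar b-u)=1-(\Gamma(b)+o(1))W(u)<1
\]
for small $u>0$. Since $V'\ge1$, the function $g$ is strictly increasing just to the left of $\bar b$. Thus its minimum $m$ over $[s,\bar b]$ satisfies $m<\bar g$, and it is attained at some $x_0<\bar b$.

\smallskip\noindent\emph{Step 3: the case $z(x_0)=x_0$.}
Let $I\ni x_0$ be a relatively open interval of $[s,\bar b)$ on which $g<\bar g$. For $x\in I$ close to $x_0$ we have $z(x)\in I$, and so $\omega(z(x))=\omega^*(z(x))\ge\bar\omega$. By \eqref{imp}, $H(z(x))<\mu$. Lemma \ref{Lflat} then forces $z(x)=x$. After shrinking $I$, we therefore have $\omega\ge\bar\omega$ on $I$.

From $x_0$, reflect in $[s,\bar b]$ until the exit time $T>0$ from $I$. For this strategy \eqref{dpp} holds, and it holds with equality for $\tilde V$ and $\tilde w$. Subtracting gives
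\[
m\ge\E\Big[\frac{\lambda\beta\bar\omega}q(1-e^{-qT})+me^{-qT}\Big]>m,
\]
because $\lambda\beta\bar\omega>q\bar g>qm$. This case is impossible.

\smallskip\noindent\emph{Step 4: the case $z:=z(x_0)<x_0$.}
Redefine $\tilde w,\tilde v,\tilde V$ below $x_0$ by continuing them linearly with slope $1$, and change $\tilde H,g,\omega$ accordingly. Then $g=m$ on $[z,x_0]$ and $g\ge m$ on $[z,\bar b]$. Since $\tilde H$ is still increasing, \eqref{imp} holds on $[z,\bar b]$. By \eqref{pass}, the suprema of $\omega$ over $[z,\bar b]$ and over $[z,x_0]$ both equal $\omega^*(x_0)$.

Put $\alpha:=\delta/(\lambda(1-\beta))$, $r_0:=q\delta/\rho$ and
\[
\Theta:=\frac{qw-\delta v}\lambda=(1+\alpha)w-\alpha V .
\]
Define $\tilde\Theta$ in the same way, and let $\vartheta:=\Theta-\tilde\Theta=(1+\alpha)\omega-\alpha g$. Then
\[
\bar\vartheta:=\sup_{[z,\bar b]}\vartheta=(1+\alpha)\omega^*(x_0)-\alpha m>\bar g .
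\]
Let
\[
\mathcal S:=\{y\in[z,x_0]:H(y)\ge\mu\}\cup\{y\in[z,\bar b]:g(y)\ge\bar g\}.
\]
On the first set, \eqref{imp} bounds $\omega$ away from $\omega^*(x_0)$. On the second, $g$ is bounded away from $m$. Hence $\sup_{\mathcal S}\vartheta<\bar\vartheta$.

Start the MPE from $y\in[z,\bar b]$, and let $S$ be the entrance time of $U$ into $\mathcal S$. By right-continuity of $U$ and $H(U)$, we have $U_S\in\mathcal S$ on $\{S<\infty\}$. By Lemma \ref{Lflat}, $z\in\mathcal S$, so $U$ stays in $[z,\bar b]$ up to time $S$. We shall prove that
\begin{equation}\label{maxp}
\vartheta(y)\le\E\Big[\int_0^Sr_0e^{-r_0t}g(U_t)\,dt+e^{-r_0S}\vartheta(U_S)\Big].
\end{equation}
The right side is at most $\max\{\bar g,\sup_{\mathcal S}\vartheta\}<\bar\vartheta$. Taking the supremum over $y$ then gives the required contradiction.

It remains to prove \eqref{maxp}. We have $r_0(\Theta-V)=q\delta(w-v)/\lambda$. So by (P2),
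\[
\Theta(U_t)+D_t-\int_0^tr_0(\Theta-V)(U_u)\,du
\]
is a martingale. It suffices to show that the same expression with $\tilde\Theta$ and $\tilde V$, started at time $0-$ and stopped at $S$, is a supermartingale. Subtracting and discounting at rate $r_0$ then yields \eqref{maxp}.

Before the redefinition, Lemma \ref{Lder} gives $\tilde\Theta'=\E[\xi(qe^{-\delta\zeta}-\delta e^{-q\zeta})/\lambda]$ on $[s,\infty)$. The factor multiplying $\xi$ lies in $[e^{-\delta\zeta},1]$, so $1\le\tilde w'\le\tilde\Theta'\le\phi$ there. Take the left mollification of this original function, extended below $s$ by \eqref{scale}. Keep it on $[x_0,\infty)$, and interpolate its derivative smoothly to the value $1$ on $(-\infty,x_0-\ep]$. The resulting function $f$ converges uniformly to the redefined $\tilde\Theta$ as $\ep\downarrow0$. It satisfies $1\le f'\le\phi_\ep$ for constants $\phi_\ep\downarrow\phi$. By \eqref{genf},
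\begin{equation}\label{Af}
\A f=r_0(\tilde\Theta-\tilde V)+o(1)\quad\text{uniformly on }[x_0,\bar b].
\end{equation}
By \eqref{ito}, the increment of $f(U)+D-M$ is at most
\[
\A f(U)\,dt-(\phi_\ep-f'(U))\,dR^c+(\phi_\ep-\phi)\,dR .
\]
The last term vanishes in the limit, and \eqref{Af} covers the times at which $U>x_0$.

At the other times before $S$, the surplus lies in $N:=\{y\in[z,x_0]:H(y)<\mu\}$, which is null by Lemma \ref{Lflat}. If $X$ has unbounded variation, these times have measure zero by \eqref{occ2}. If $X$ has bounded variation, \eqref{occ2} gives $dR^c\ge c\,dt$ at these times. For $y\le x_0$ we then have
\begin{align*}
\A f(y)-c(\phi_\ep-f'(y))&=-c\phi_\ep+\int_0^\infty\big(f(y+u)-f(y)\big)\nu(du)\\
&\le\A f(x_0)+\phi_\ep\int_0^\infty(u\wedge\ep)\,\nu(du),
\end{align*}
because $f'-1$ is non-negative and vanishes below $x_0-\ep$. The function $\tilde\Theta-\tilde V$ is constant on $[z,x_0]$. So by \eqref{Af}, the last bound equals $r_0(\tilde\Theta-\tilde V)(y)+o(1)$, uniformly in $y$. Letting $\ep\downarrow0$ proves the supermartingale property.\qed

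\pf{Proposition \ref{Pex}}
We use $n$ and $G$ from the proof for Theorem \ref{T1}(i). Since $k\eta<\rho$, we have $\Lambda(0)<1$ and $b^*=0$, and $G$ is strictly increasing.

(i) Under the band strategy, $U$ is a Markov chain on $\{0,y\}$. It moves down at rate $\eta$ and up at rate $\nu_y:=\nu[y,\infty)$. Let $c_0$ and $c_y$ be the values of $\E\int_0^\infty e^{-\delta t}(\delta U_tdt+k\,dR_t)$ in the two states, and let $j(y):=c_0-c_y$. Then
\[
\delta c_0=kn(0)-\nu_yj(y),\qquad\delta c_y=\delta y+kn(y)+\eta j(y).
\]
Solving these equations and using \eqref{ibp} gives
\[
j(y)=\frac{k(n(0)-n(y))-\delta y}{\delta+\eta+\nu_y},\qquad w(x)=w_0(x)+\frac{\nu_yj(y)}\delta+j(y)\one_{\{x\ge y\}} .
\]
The function $\lambda\beta j-G$ is continuous and tends to $-\infty$. By \eqref{par} it is positive for small $y>0$. Choose $y>0$ with $\lambda\beta j(y)=G(y)>0$.

The bracket in \eqref{point} is now a constant plus $G(y)\one_{\{U\ge y\}}-G(U)$, which is maximal at $U=0$ and $U=y$. The band strategy stays in these states and attains equality in \eqref{point}, so it is an MPE. The same formula gives $V-V_0=\lambda\beta\nu_yj(y)/(q\delta)$, which is positive when $\nu_y>0$.

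(ii) Let $0<b<b_0$. The first jump takes $x+X$ out of $[0,b)$, so on $[0,b)$
\[
h_b=\frac{\phi\eta+\eta_+}{\delta+\eta+\eta_+}=:h,\qquad h-1=\frac{k\eta-\delta}{\delta+\eta+\eta_+}>0 .
\]
Thus $h_b$ is non-increasing. Each $\kappa_{b-\ep}$ is the time of the first negative jump, and $Y=0$ before it. Hence $\Lambda(b)=\Lambda(0)<1$. For $\ep\in(0,b)$, \eqref{par} gives $\Lambda_\ep(b)=(\phi\eta+\lambda\beta h)/(q+\eta)>1$. Lemma \ref{Lprice} applies.\qed

\end{document}
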